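# On the Price of Imputing Graph Features Without Distorting Unobserved Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph feature imputation can make two groups look more different than they are. We ask whether this can be prevented without observing the groups or their rates of unknown features, and at what cost in reconstruction error. A mean aggregation rule distorts a group, for some features, by at least the weight that it borrows from outside the group. We prove that this is the only distortion, for all groups and rates, if and only if the rule's leave-one-out matrices are doubly stochastic. We then give a closed-form transformation that confers this property on any rule. Applied to Feature Propagation, it preserves the feature distribution of each homophilous group, uniformly over classifiers of bounded VC dimension. Feature Propagation itself can create the largest possible gap between two such groups with identical feature distributions. Finally, we determine the price of the property in the Gaussian model for which Feature Propagation is optimal. At equal rates, the worst-case factor in squared error over all weighted graphs is exactly $3/2$. The closed-form rule pays at most $2$.

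## 1 Introduction

Unknown node features are often filled in with weighted averages of known ones, for example by Feature Propagation (FP) [2, 3]. Subramonian, Chang and Sun [1] showed that such averaging can enlarge the gap between the mean features of two groups, which they call the **discrimination risk**. They link this effect to homophily, and they counter it by projecting the imputed features so that the gap is at most $\epsilon$. The projection needs every node's group, and it removes real differences along with artificial ones. It also controls only means, and their experiments show that nonlinear models still recover group membership.

For a concrete case, take two communities joined by a single edge. Each has a tightly connected core of mentors, and each mentor has many mentees. The same tiny fraction of each community holds a credential. In the first community the holders are the mentors, and in the second they are mentees. If 90% of the records are missing, completely at random, then FP reports that about 90% of the first community holds the credential and almost none of the second does. Hardly any information crosses between the communities. The gap arises because mentors lend their values far more often than they borrow.

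We show that this imbalance accounts for all distortion beyond cross-group borrowing, and that it can be removed on every graph. To impute a node $u$, we add $u$ to the known nodes and fractionally match the enlarged set with itself. We call this **reciprocal imputation**. It uses neither group labels nor missingness rates.

Theorem 1 characterizes the rules whose distortion comes from cross-group borrowing alone. Theorem 2 converts any rule into one of them. Theorem 3 shows that the converted version of FP preserves the realized discrimination risk between homophilous groups, as well as the statistical parity gap of classifiers chosen after imputation. Theorem 4 gives the sharp price $3/2$.

## 2 Related work

**Fair graph feature imputation.** The closest work is [1]. Its bound on the limiting discrimination risk diverges as cross-group weight tends to zero, which is where our guarantees are strongest. FairAC [4] learns to complete attributes with an adversarial fairness objective. FairProp [5] constrains group means and penalizes within-group covariance during propagation. Both use group labels. Methods for fairness without demographics [6, 7] reweight the training of a predictor. We know of no earlier group-blind imputation method with a distributional guarantee and constant-factor optimal error on every graph.

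**Donor imputation.** A hot deck within prescribed cells is unbiased when response rates are constant in each cell and no cell lacks a respondent [8]. Nearest-neighbor matching is generally biased [9], and regression adjustment gives asymptotic guarantees [10]. Hasler and Tillé [11] calibrate donor probabilities to observed auxiliary totals. Our condition involves no auxiliary variables. It can be seen as a leave-one-out analogue of the internal bias calibration of Firth and Bennett [12].

**Techniques.** Treating a query point symmetrically with the sample is familiar from one-inclusion prediction [13]. Zero-diagonal doubly stochastic kernels are usually obtained by Sinkhorn scaling [14], which cannot enlarge the support and so fails even on a star. We instead use a fractional form of Lovász's splitting-off operation [15], and Balinski's description of fractional matchings [16]. Our concentration proof combines leave-one-out stability, as in [17], with the dyadic telescoping of Bousquet, Klochkov and Zhivotovskiy [18].

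## 3 Overview of imputation rules and distortion

Let $G=(V,E)$ be a connected undirected graph with positive edge weights. Except in Section 6, the features $X_v\in[0,1]^d$ are fixed and arbitrary. Each node $v$ belongs to the known set $K$ independently with probability $p_v\in(0,1)$, and we write $o_v=(1-p_v)/p_v$.

A **group** is any nonempty set $Q\subseteq V$ on which $p_v$ is constant. We denote the constant values by $p_Q$ and $o_Q$. Groups may overlap, and the rates outside a group are arbitrary.

For a matrix $M$, we write $M(I,I')$ for the sum of its entries in $I\times I'$, and $\|M\|_1$ for the sum of the absolute values of all its entries. The point mass at $u$ is $\delta_u$. The letter $C$ denotes an absolute constant that may change between occurrences.

**Definition 1 (Imputation Rule)** A rule $H$ assigns a probability vector $H_K(u,\cdot)$ on $K$ to every nonempty $K\subseteq V$ and every $u\notin K$. Its *averaged output* is $\hat X_u=\sum_v H_K(u,v)X_v$. Its *sampled output* is $\tilde X_u=X_v$, where the donors $v\sim H_K(u,\cdot)$ are drawn independently for different $u$.

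Known features are kept, so $H_K(u,\cdot)=\delta_u$ for $u\in K$. We use the same convention when $K=\emptyset$. Thus no error is charged on this event, whose probability is at most $(1-p_Q)^{|Q|}$.

For FP, $H_K(u,v)$ is the probability that a random walk from $u$ first enters $K$ at $v$. The symmetrically normalized version in [1, 2] is this rule applied to degree-rescaled features.

A rule is **monotone** if $H_{K'}(u,v)\ge H_K(u,v)$ whenever $v\in K'\subseteq K$ and $u\notin K$. FP, the global mean, and nearest-neighbor imputation with fixed tie-breaking are all monotone.

**Definition 2 (Distortion and Leak)** Let $\mu_Q$ be uniform on $Q$, and let $\hat\mu_Q=|Q|^{-1}\sum_{u\in Q}H_K(u,\cdot)$. The distortion and the leak of $Q$ are
$$\Delta_Q(H)=d_{TV}(\mathbb E\hat\mu_Q,\mu_Q),\qquad \lambda_Q(H)=\mathbb E\hat\mu_Q(Q^c).$$

Equivalently, $\Delta_Q$ is the largest bias of the imputed mean of $Q$ over all features in $[0,1]$. The feature $\mathbf 1_{Q^c}$ shows that $\Delta_Q\ge\lambda_Q$. For two complementary groups $Q$ and $R$, the leaks are the expectations of the two terms subtracted from $1$ in the contraction coefficient of [1], taking $H_K$ as the aggregation matrix.

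## 4 Distortion of mean aggregation imputation

**Definition 3 (Balanced and Reciprocal Rules)** For $J\subseteq V$, the leave-one-out matrix of $H$ is
$$P_J(u,v)=H_{J\setminus\{u\}}(u,v)\quad\text{for distinct }u,v\in J,$$
with all other entries zero. The rule is *balanced* if $P_J$ is doubly stochastic on $J$ whenever $|J|\ge2$. It is *reciprocal* if every $P_J$ is symmetric.

Reciprocal rules are balanced. Each vector $H_K(u,\cdot)$ with $u\notin K$ is specified by exactly one leave-one-out matrix, namely $P_{K\cup\{u\}}$. We can therefore design a rule by choosing a zero-diagonal stochastic matrix separately for each $J$.

**Theorem 1** A rule satisfies $\Delta_Q=\lambda_Q$ for every choice of rates and every group $Q$ if and only if it is balanced.

The proof is in Section A.1. Taking $Q=V$ shows that a balanced rule is exactly unbiased for the network-wide mean at every uniform rate.

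Without balance, the distortion can be as large as the missingness allows. Following [1], define the discrimination risk of groups $Q$ and $R$ by
$$\mathcal R(X)=\Big\|\frac1{|Q|}\sum_{u\in Q}X_u-\frac1{|R|}\sum_{u\in R}X_u\Big\|_\infty .$$

**Proposition 1** Fix a uniform rate $p$. There is a sequence of unweighted graphs, each consisting of two isomorphic groups joined by one edge, and binary features with the same distribution in both groups, such that FP gives $\mathcal R(\hat X)\to1-p$ in probability.

Section A.2 contains the proof.

## 5 Reciprocal graph feature imputation

We symmetrize a leave-one-out matrix in three steps. Borrowing that is already mutual is retained. Two nodes with unreturned requests to the same lender are directed to each other. Each remaining request is divided between the lender and one of the lender's other partners.

**Definition 4 (Reciprocal Transform)** Let $P$ be a zero-diagonal stochastic matrix on $J$, padded with zeros. Read fractions with zero numerator as zero. Let $S=\min(P,P^\top)$ entrywise, $A=P-S$ and $a_v=A(V,v)$. Define
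$$Y(u,w)=\mathbf 1_{u\ne w}\sum_v\frac{A(u,v)A(w,v)}{a_v},\qquad \ell(u,v)=\frac{A(u,v)^2}{a_v},$$
$$T=S+Y+\ell,\qquad \theta(u,v)=\frac{\ell(u,v)}{1-T(v,u)},$$
$$M(z,w)=T(z,w)\Big(1-\sum_{u\ne w}\theta(u,z)\Big)+\mathbf 1_{z\ne w}\sum_v\theta(z,v)T(v,w),$$
and $\Phi(P)=(M+M^\top)/2$. For a rule $H$, let $H^{\rm rec}$ be the rule with leave-one-out matrices $B_J=\Phi(P_J)$.

For FP, imputing a node requires one Schur complement of the Laplacian followed by these formulas, so it takes polynomial time.

Our guarantees are expressed through the **crossing rate** of the original rule,
$$\chi_Q(H)=\frac{o_Q}{|Q|}\,\mathbb E\big[P_K(Q,Q^c)+P_K(Q^c,Q)\big].$$
If $R=Q^c$ is also a group, identity (1) in Section A.1 gives $\chi_Q=\lambda_Q+\frac{o_Q|R|}{o_R|Q|}\lambda_R$.

For a pseudometric $\rho\le1$ on $V$, such as the $\ell_\infty$ distance between true features, define the donor error
$$\mathcal E_Q^{k}(H)=\frac1{|Q|}\,\mathbb E\sum_{u\in Q}\sum_vH_K(u,v)\rho(u,v)^k .$$

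**Theorem 2** For every rule $H$, the rule $H^{\rm rec}$ is well defined and reciprocal. For all rates, groups $Q$, pseudometrics $\rho\le1$ and exponents $k\ge1$,
$$\Delta_Q(H^{\rm rec})\le\chi_Q(H),\qquad \mathcal E^k_Q(H^{\rm rec})\le2\cdot3^{k-1}\mathcal E^k_Q(H)+\chi_Q(H).$$

We prove this in Section A.3. A downstream model is fitted to one imputed dataset, so we also need to control the realized error uniformly over models. For a binary classifier $h$, let $\mathrm{SP}_h(X)$ be the absolute difference between the averages of $h(X_u)$ over $Q$ and over $R$. For $\nu\ge1$, put
$$\eta_Q(\nu)=\chi_Q(H)+C\log(2|Q|)\sqrt{\frac{\nu\,(1-p_Q)}{p_Q|Q|}} .$$

**Theorem 3** Let $H$ be monotone, and impute with $H^{\rm rec}$. For every group $Q$ and every class $\mathcal H$ of binary classifiers of VC dimension at most $\nu$,
$$\mathbb E\sup_{h\in\mathcal H}\Big|\frac1{|Q|}\sum_{u\in Q}\big(h(\tilde X_u)-h(X_u)\big)\Big|\le\eta_Q(\nu).$$
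Moreover, for any two groups $Q$ and $R$, with $\nu_d=C\log(2d)$,
$$\mathbb E\sup_{h\in\mathcal H}\big|\mathrm{SP}_h(\tilde X)-\mathrm{SP}_h(X)\big|\le\eta_Q(\nu)+\eta_R(\nu),$$
$$\mathbb E\big|\mathcal R(\hat X)-\mathcal R(X)\big|\le\eta_Q(\nu_d)+\eta_R(\nu_d).$$

The proof is in Section A.4. Up to the logarithm, the second term of $\eta_Q$ is the usual sampling error of an analyst who knows $Q$ and averages its known members. The graph enters only through $\chi_Q$, which homophily controls.

**Proposition 2** Suppose $G$ is simple and unweighted with minimum degree $d_{\min}$, and all $p_v\ge p_0$. If $e(Q,Q^c)$ edges leave $Q$, then
$$\chi_Q(\mathrm{FP})\le\frac{C}{p_0^4}\cdot\frac{e(Q,Q^c)}{d_{\min}|Q|}.$$

This is proved in Section A.5. In a regular graph, the last factor is the average fraction of a member's neighbors that lie outside the group. On the graphs of Proposition 1, the transform therefore lowers the expected discrimination risk from $1-p-o(1)$ to $O_p(\log|Q|/\sqrt{|Q|})$.

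## 6 The price of balance

We now compare balanced rules with unconstrained imputation. Let $X\in\mathbb R^V$ be a centered Gaussian vector with covariance $L^+$, independent of $K$, where $L$ is the Laplacian of $G$. This is the Gaussian field whose negative log-density is the Dirichlet energy [3].

A *method* is a measurable map from $(K,X_K)$ to imputed values that commutes with adding a constant to all features. It may be nonlinear. Its error is
$$\mathrm{Err}=\mathbb E\sum_u(\hat X_u-X_u)^2 .$$
FP minimizes $\mathrm{Err}$ over all methods, a standard fact that we recall in Section A.6. Let $\Lambda=\max_vo_v/\min_vo_v$.

**Theorem 4**

1. On every graph and for all rates, $\mathrm{Err}(\mathrm{FP}^{\rm rec})\le2\Lambda\cdot\mathrm{Err}(\mathrm{FP})$.
2. Every graph has a reciprocal rule $H^*$ such that, for all rates and all groups $Q$,
$$\Delta_Q(H^*)\le\chi_Q(\mathrm{FP}),\qquad \mathrm{Err}(H^*)\le\tfrac32\Lambda\cdot\mathrm{Err}(\mathrm{FP}).$$
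3. For every $\Lambda\ge1$ and $\epsilon>0$, there are a graph and rates with odds ratio $\Lambda$ for which the following holds. Any method that is unbiased for the network-wide mean, for all fixed features and all uniform rates, has
$$\mathrm{Err}\ge(1+\Lambda/2-\epsilon)\,\mathrm{Err}(\mathrm{FP}).$$
In particular, this applies to every balanced rule.

Section A.6 gives the proof. At equal rates, parts 2 and 3 meet at $3/2$. Hence controlling every group has the same worst-case price as getting the single network-wide mean right. At unequal rates, linear dependence on $\Lambda$ is necessary.

## 7 Conclusion

Mean aggregation distorts a group by borrowing from outside it and by letting some members lend more than they borrow. The second effect can be removed on every graph without demographic information, at a worst-case factor of exactly $3/2$ in squared error when rates are equal.

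The results have limits. They are informative when a group's crossing rate is small. If the group is observed, that term can be removed by working on the Schur complement of $G$ onto the group. Theorem 3 covers the closed-form rule, and we do not know whether the factor $3/2$ is compatible with it. It concerns classifiers of a node's own features and does not cover message-passing models. We assume that whole feature vectors go missing independently, which excludes the spatially dependent masks of [19]. Finally, faithful imputation retains whatever inequity is present in the true data.

## A Proofs

### A.1 Proof of Theorem 1

For $u\in J$ we have $\mathbb P(K=J\setminus\{u\})=o_u\mathbb P(K=J)$. Summing over $J$ gives
$$\mathbb EH_K(u,v)=o_u\,\mathbb EP_K(u,v)\qquad(u\ne v).\tag{1}$$
It follows that $\lambda_Q=o_Q\,\mathbb EP_K(Q,Q^c)/|Q|$. For $v\in Q$, it also follows that
$$\mathbb E\hat\mu_Q(v)-\mu_Q(v)=\frac{o_Q}{|Q|}\,\mathbb E\big[P_K(Q,v)-P_K(v,V)\big].$$
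Total variation is the sum of the positive parts of the differences, so
$$\Delta_Q=\lambda_Q+\frac{o_Q}{|Q|}\sum_{v\in Q}\Big(\mathbb E\big[P_K(Q,v)-P_K(v,V)\big]\Big)_+ .\tag{2}$$
If the rule is balanced, then $P_K(Q,v)\le P_K(V,v)=P_K(v,V)$, and the sum vanishes.

Conversely, suppose that the sum always vanishes, and fix $J$ with $|J|\ge2$. Take $Q=J$, with rate $1-\epsilon$ on $J$ and rate $\epsilon$ elsewhere. Letting $\epsilon\to0$ gives $P_J(J,v)\le1$ for every $v\in J$. These column sums add up to $|J|$, so each equals $1$. ∎

### A.2 Proof of Proposition 1

Each group is a clique of $k^2$ hubs, with $k$ pendant leaves at each hub. One edge joins a hub of $Q$ to a hub of $R$. The feature equals $1$ on the hubs of $Q$ and on $k^2$ leaves of $R$, and equals $0$ elsewhere.

Fix $t$ and let $k\to\infty$. With probability tending to $1$, uniformly over the starting leaf, the first $t$ steps of the walk visit $t$ distinct hubs of the leaf's own group. One of these hubs is known with probability $1-(1-p)^t$. Since $t$ is arbitrary, the expected weight that an unknown leaf puts on its own group's hubs tends to $1$.

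Leaves with feature $0$ form a fraction $1-o(1)$ of each group, and the unknown fraction of them tends to $1-p$ in probability. Hence the imputed means of $Q$ and $R$ tend in probability to $1-p$ and $0$. ∎

### A.3 Proof of Theorem 2

Consider a nonnegatively weighted family of simple paths, each with at least one edge, in the complete graph on $J$. Its *endpoint matrix* $B(u,v)$ is the total weight of paths with endpoints $\{u,v\}$. The *load* of an edge is the total weight of paths containing it. We say that $B$ is **routed in $P$** if it is the endpoint matrix of a family in which every edge $uv$ has load at most $\max\{P(u,v),P(v,u)\}$. In that case
$$B(Q,Q^c)\le P(Q,Q^c)+P(Q^c,Q),\tag{3}$$
because every path from $Q$ to $Q^c$ uses a crossing edge.

**Lemma 1** The matrix $\Phi(P)$ is well defined, symmetric and stochastic on $J$, and has zero diagonal. It is routed in $P$ by paths with at most three edges.

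*Proof.* Since $Y(u,V)=A(u,V)-\ell(u,V)$, the matrix $T$ is stochastic on $J$. Its diagonal is zero.

Suppose $A(u,v)>0$. Then $A(v,u)=\ell(v,u)=0$. Also $Y(u,v)\le\sum_{h\ne v}A(u,h)$, because $A(v,v)=0$ and $A(v,h)\le a_h$. Therefore
$$T(v,u)=S(u,v)+Y(u,v)\le1-A(u,v).$$
Hence $\theta$ is well defined and $\theta(u,v)\le A(u,v)/a_v$, which gives
$$\sum_u\theta(u,v)\le1.\tag{4}$$
So $M$ is nonnegative, and its diagonal is zero.

Put $t(u,v,w)=\mathbf 1_{u\ne w}\theta(u,v)T(v,w)$. Then $\sum_wt(u,v,w)=\ell(u,v)$ and
$$M(z,w)=T(z,w)-\sum_ut(u,z,w)+\sum_vt(z,v,w).\tag{5}$$
For $z\in J$, equation (5) and the symmetry of $S+Y$ give
$$M(z,V)=1-\ell(V,z)+\ell(z,V),\qquad M(V,z)=T(V,z)=1-\ell(z,V)+\ell(V,z).$$
These add up to $2$, so $\Phi(P)$ is stochastic.

For the routing, define *base paths* from $v$ to $w\ne v$. They are the edge $(v,w)$ with weight $S(v,w)+\ell(v,w)$, and the paths $(v,h,w)$ with weight $A(v,h)A(w,h)/a_h$. Their total weight is $T(v,w)$.

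Replace each base path from $v$ to $w$ of weight $\omega$ by the following paths:

- for each $u\ne w$, the base path with $u$ prepended, with weight $\omega\theta(u,v)/2$;
- the base path itself, with weight $\omega\big(1-\sum_{u\ne w}\theta(u,v)\big)/2$.

The resulting endpoint matrix is $\Phi(P)$. Paths of positive weight are simple, since $u=h$ would require both $A(u,v)>0$ and $A(v,u)>0$.

Finally, name the ends of an edge $uv$ so that $A(v,u)=0$, and evaluate $S,A,\ell$ at $(u,v)$. The base paths containing this edge have total weight $2S+\ell+2(A-\ell)$, which the replacement halves. Prepended copies of the edge add $\ell/2$. Its load is therefore $S+A=P(u,v)$. ∎

By Lemma 1, $H^{\rm rec}$ is a reciprocal rule. Theorem 1 and (3) then give $\Delta_Q(H^{\rm rec})=\lambda_Q(H^{\rm rec})\le\chi_Q(H)$.

For the donor error, split the paths that route $B_J$ into two classes. A path inside $Q$ contributes to two rows in $Q$. By the triangle inequality and convexity, the $k$th power of its endpoint distance is at most $3^{k-1}\sum_e\rho(e)^k$, summed over its edges. Any other path with $j$ endpoints in $Q$ uses at least $j$ crossing edges, and its endpoint distance is at most $1$. The load bound now yields
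$$\sum_{u\in Q}\sum_vB_J(u,v)\rho(u,v)^k\le2\cdot3^{k-1}\sum_{u,v\in Q}P_J(u,v)\rho(u,v)^k+P_J(Q,Q^c)+P_J(Q^c,Q).$$
Set $J=K$, take expectations, multiply by $o_Q/|Q|$, and apply (1) to both rules. ∎

### A.4 Proof of Theorem 3

We first show that the transform is stable, with a constant that does not depend on the size of the matrix.

**Lemma 2** Let $P$ and $P'$ be zero-diagonal stochastic matrices on possibly different subsets of $V$, padded with zeros. Either may be the zero matrix. Then $\|\Phi(P)-\Phi(P')\|_1\le C\|P-P'\|_1$.

*Proof.* Nonzero nonnegative vectors $b,b'$ satisfy
$$\Big\|\frac b{\|b\|_1}-\frac{b'}{\|b'\|_1}\Big\|_1\le\frac{2\|b-b'\|_1}{\|b\|_1}.\tag{6}$$
Consequently the map $b\mapsto bb^\top/\|b\|_1$, extended by $0\mapsto0$, is $3$-Lipschitz in $\|\cdot\|_1$.

The matrices $S$ and $A$ are Lipschitz functions of $P$. Apply the map above to each column of $A$. The off-diagonal parts sum to $Y$, and the diagonals are the columns of $\ell$. Thus $\ell$ and $T$ are Lipschitz in $P$ with absolute constants.

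When $\ell(u,v)>0$, the vector $t(u,v,\cdot)$ is $\ell(u,v)$ times the normalization of the row $T(v,\cdot)$ with entry $u$ deleted. By (6),
$$\|t(u,v,\cdot)-t'(u,v,\cdot)\|_1\le|\ell(u,v)-\ell'(u,v)|+2\theta(u,v)\|T(v,\cdot)-T'(v,\cdot)\|_1 .$$
If $\ell(u,v)$ or $\ell'(u,v)$ vanishes, the first term alone is a valid bound. Summing and using (4) gives
$$\|t-t'\|_1\le\|\ell-\ell'\|_1+2\|T-T'\|_1 .$$
The lemma follows from (5). ∎

Let $\mathcal F$ be a class of functions $V\to\{0,1\}$ of VC dimension at most $\nu$. For a signed measure $m$, write $\|m\|_{\mathcal F}=\sup_{f\in\mathcal F}|m(f)|$. We use a standard consequence of symmetrization, Dudley's inequality and the VC covering bound [20, Chapter 8]. If $(b_i,v_i)\in\mathbb R\times V$ are independent random pairs, then
$$\mathbb E\Big\|\sum_i\big(b_i\delta_{v_i}-\mathbb E[b_i\delta_{v_i}]\big)\Big\|_{\mathcal F}\le C\Big(\nu\sum_i\mathbb Eb_i^2\Big)^{1/2}.\tag{7}$$
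In particular, let $\xi_i$ be independent and centered with variance $o$, and let $\pi_i,\pi_i'$ be fixed probability vectors. Then
$$\mathbb E\Big\|\sum_i\xi_i(\pi_i-\pi_i')\Big\|_{\mathcal F}\le C\Big(\nu o\sum_id_{TV}(\pi_i,\pi_i')\Big)^{1/2}.\tag{8}$$
To see this, write $\pi_i-\pi_i'=\tau_i(\alpha_i-\alpha_i')$, where $\tau_i=d_{TV}(\pi_i,\pi_i')\le1$ and $\alpha_i,\alpha_i'$ are probability vectors. Apply Jensen's inequality and (7) with $b_i=\xi_i\tau_i$ and an independent $v_i\sim\alpha_i$. Do the same for $\alpha_i'$.

Write $N=|Q|$, $p=p_Q$, $o=o_Q$ and $\chi=\chi_Q(H)$. We will show that $H^{\rm rec}$ satisfies
$$\mathbb E\|\hat\mu_Q-\mu_Q\|_{\mathcal F}\le\eta_Q(\nu).\tag{9}$$
The left side is at most $\mathbb E|Q\setminus K|/N=1-p$, so we may assume that $\chi\le1-p$. By the definition of $\chi$, this implies
$$\mathbb EP_K(Q^c,Q)\le pN.\tag{10}$$

**Centering by reciprocity.** For $I\subseteq V$, let $\pi_u(I)=B_{I\cup\{u\}}(u,\cdot)$ if $I\setminus\{u\}\ne\emptyset$, and let $\pi_u(I)=\delta_u$ otherwise. This vector does not depend on whether $u\in I$.

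For $u\in Q$, let $\xi_u=1-\mathbf 1_{u\in K}/p$, which is centered with variance $o$. Since $\mathbf 1_{u\notin K}=\xi_u+o\mathbf 1_{u\in K}$,
$$N(\hat\mu_Q-\mu_Q)=\sum_{u\in Q}\xi_u\big(\pi_u(K)-\delta_u\big)+o\sum_{u\in Q}\sum_vB_K(u,v)(\delta_v-\delta_u).\tag{11}$$
In the last sum, the terms with $v\in Q$ cancel because $B_K$ is symmetric. By (3), the second term of (11) thus has expected norm at most $o\,\mathbb EB_K(Q,Q^c)\le N\chi$.

**Telescoping.** Give each node of $Q$ an independent uniform bit string of length $m=\lceil2\log_2N\rceil$. Let $U_j(u)$ be the block of nodes of $Q$ whose first $j$ bits agree with those of $u$. Define $\pi_u^{-1}=\delta_u$ and, for $0\le j\le m$,
$$\pi_u^j=\pi_u(K\setminus U_j(u)),\qquad\tau_u^j=d_{TV}(\pi_u^j,\pi_u^{j-1}).$$
The first term of (11) equals
$$\sum_{j=0}^m\sum_{u\in Q}\xi_u(\pi_u^j-\pi_u^{j-1})+\sum_{u\in Q}\xi_u\big(\pi_u(K)-\pi_u^m\big).$$
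A summand of the last sum vanishes when $U_m(u)=\{u\}$. The expected norm of that sum is therefore at most $N\sqrt o\cdot N2^{-m}\le\sqrt o$.

Fix a level $j$ and a prefix of length $j$, with corresponding block $U$. Condition on the strings and on $K\setminus U$. For $u\in U$, both $\pi_u^j$ and $\pi_u^{j-1}$ are then fixed, while the $\xi_u$ remain independent and centered. Apply (8) to each block, and then Cauchy–Schwarz over the $2^j$ prefixes:
$$\mathbb E\Big\|\sum_{u\in Q}\xi_u(\pi_u^j-\pi_u^{j-1})\Big\|_{\mathcal F}\le C\Big(\nu o\,2^j\sum_{u\in Q}\mathbb E\tau_u^j\Big)^{1/2}.\tag{12}$$

**Stability.** We claim that $\sum_{u\in Q}\mathbb E\tau_u^j\le C2^{-j}N$. This is immediate for $j\le1$, so let $j\ge2$.

Let $Z_j$ be the set of nodes of $Q$ whose first $j$ bits are zero. Put $I=K\setminus Z_j$ and $I'=K\setminus Z_{j-1}\subseteq I$. After deleting $u$ from each set, the pairs $(U_j(u),U_{j-1}(u))$ and $(Z_j,Z_{j-1})$ have the same law. So $\tau_u^j$ has the law of $d_{TV}(\pi_u(I),\pi_u(I'))$.

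This last quantity is independent of the event $u\in I'$, whose probability is at least $p/2$. On that event it is at most $\|B_I(u,\cdot)-B_{I'}(u,\cdot)\|_1$, including when $I'=\{u\}$. By Lemma 2,
$$\sum_{u\in Q}\mathbb E\tau_u^j\le\frac2p\,\mathbb E\|B_I-B_{I'}\|_1\le\frac Cp\,\mathbb E\|P_I-P_{I'}\|_1 .$$

By monotonicity, a row $u\in I'$ changes by at most $2P_I(u,I\setminus I')$ in passing from $P_I$ to $P_{I'}$. Each row in $I\setminus I'$ changes by at most $1$. Given $I$, each node of $I\cap Q$ lies outside $I'$ with probability $2^{-j}/(1-2^{-j})\le2^{1-j}$, and no other node of $I$ does. Hence
$$\mathbb E\|P_I-P_{I'}\|_1\le2^{1-j}\,\mathbb E\big[|I\cap Q|+2P_I(V,Q)\big]\le2^{1-j}\,\mathbb E\big[3|K\cap Q|+2P_I(Q^c,Q)\big].$$
The sets $I$ and $K$ agree outside $Q$, so monotonicity also gives $P_I(Q^c,Q)\le P_K(Q^c,Q)$. By (10), the last expectation is at most $5pN$. This proves the claim.

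Each of the $m+1$ levels in (12) therefore contributes at most $C\sqrt{\nu oN}$, and (9) follows.

**Consequences of (9).** Take $\mathcal F=\{v\mapsto h(X_v):h\in\mathcal H\}$. Given $K$, inequality (7) bounds the additional error from sampling donors by $C\sqrt{\nu|Q\setminus K|}/N$. This has expectation at most $C\sqrt{\nu o/N}$. The first assertion follows after enlarging $C$, and the second follows from the triangle inequality.

For the third, take $\mathcal F=\{v\mapsto\mathbf 1[X_{v,i}>s]:i\le d,\ s\in[0,1]\}$. This class realizes at most $d(n+1)$ patterns on $n$ points, so its VC dimension is at most $C\log(2d)$. Integrating over $s$ shows that, in every coordinate, the means of $\hat X$ and $X$ over $Q$ differ by at most $\|\hat\mu_Q-\mu_Q\|_{\mathcal F}$. Now apply (9) to $Q$ and to $R$. ∎

### A.5 Proof of Proposition 2

Let $(y_t)$ be the random walk and let $W_t=\{y_0,\dots,y_t\}$. Let $b(v)$ be the number of edges at $v$ that cross between $Q$ and $Q^c$.

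Suppose that the walk from $u$ first meets $K\setminus\{u\}$ on the other side of the cut. Then some step $y_ty_{t+1}$ crosses the cut at a time when $W_t\ne V$ and $W_t\setminus\{u\}$ avoids $K$. Put $g_t=(1-p_0)^{|W_t|-1}\mathbf 1_{W_t\ne V}$. A union bound gives
$$\mathbb E\big[P_K(Q,Q^c)+P_K(Q^c,Q)\big]\le\sum_{t\ge0}\sum_u\frac{\deg u}{d_{\min}}\,\mathbb E_u\Big[g_t\frac{b(y_t)}{\deg y_t}\Big]=\frac1{d_{\min}}\sum_vb(v)\,\mathbb E_v\sum_{t\ge0}g_t .$$
The equality uses reversibility and the fact that $g_t$ is unchanged by reversing the path.

Let $\Gamma$ be independent of the walk, with $\mathbb P(\Gamma\ge k)=(1-p_0)^{k-1}$ for $k\ge1$. Then $\mathbb E_v\sum_tg_t$ is the expected time needed to visit $\min(\Gamma+1,|V|)$ distinct nodes. Barnes and Feige [21] proved that, from any start in a connected simple graph, the expected time to visit $n\le|V|$ distinct nodes is at most $Cn^3$. Thus $\mathbb E_v\sum_tg_t\le C/p_0^3$. To finish, use $\sum_vb(v)=2e(Q,Q^c)$ and $o_Q\le1/p_0$. ∎

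### A.6 Proof of Theorem 4

**Reduction to flows.** We use the following facts about electrical networks [22, Chapter 2]. For $|J|\ge2$, the Schur complement $L_J$ of $L$ onto $J$ is the Laplacian of a connected graph. Write $c(u,v)$ for its weights and $D_u$ for its weighted degrees. The leave-one-out matrix of FP is
$$P(u,v)=P_J(u,v)=c(u,v)/D_u .$$
If $b$ is supported on $J$ and sums to zero, then $\mathbb E(b^\top X)^2=b^\top L_J^+b$. By Thomson's principle, this is at most $\sum_ef(e)^2/c(e)$ for every flow $f$ with divergence $b$.

The FP residual $X_u-(PX)_u=(L_JX_J)_u/D_u$ has variance $1/D_u$. It is uncorrelated with all differences $X_v-X_w$ for $v,w\in J\setminus\{u\}$, and so it is independent of them. Any method differs from FP by a function of these differences. Hence no method predicts $X_u$ from $J\setminus\{u\}$ with mean squared error below $1/D_u$, and FP is optimal.

As in (1), a rule with leave-one-out matrices $B_J$ has
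$$\mathrm{Err}=\sum_{|J|\ge2}\mathbb P(K=J)\sum_{z\in J}o_z\,\mathbb E\big(X_z-(B_JX)_z\big)^2 .$$
To obtain a factor $\kappa\Lambda$, it therefore suffices to prove for each $J$, with $B=B_J$, that
$$\sum_{z\in J}\mathbb E\big(X_z-(BX)_z\big)^2\le\kappa\sum_{u\in J}\frac1{D_u}.\tag{13}$$

Suppose that $B$ is stochastic and routed in $P$. Directing all paths with endpoint $z$ away from $z$ gives a flow $f_z$ with divergence $\delta_z-B(z,\cdot)$.

Fix an edge $uv$ with $c(u,v)>0$, named so that $P(u,v)=s+a$ and $P(v,u)=s$ with $a\ge0$. Let $F_z$ be the weight of paths from $z$ that traverse it from $u$ to $v$, and let $G_z$ be the weight in the opposite direction. Then
$$f_z(uv)^2\le F_z^2+G_z^2,\qquad\sum_zF_z=\sum_zG_z\le s+a .$$
Summing $P(u,v)^2/c(u,v)$ over ordered adjacent pairs gives $\sum_u1/D_u$. So (13) follows if every edge satisfies
$$\sum_z(F_z^2+G_z^2)\le\kappa\big((s+a)^2+s^2\big).\tag{14}$$

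**Part 1.** For any routing, the left side of (14) is at most $2(s+a)^2$. Lemma 1 therefore gives $\kappa=2$.

**Part 2.** We construct a routing that spreads the reverse flow on each edge over several endpoints.

**Lemma 3** The leave-one-out matrix $P$ of FP admits a routing with a stochastic endpoint matrix such that $G_z\le s+a/2$ for every edge and every $z$.

*Proof.* Let $S$ and $A$ be as in Definition 4. If $A(u,v)>0$, then $D_u<D_v$. Hence the support of $A$ has no directed cycle.

The matrix $S$ lies in the polytope of symmetric nonnegative zero-diagonal matrices with row sums at most $1$. Each vertex of this polytope consists of node-disjoint edges of weight $1$ and odd cycles with edge weights $1/2$ [16]. So there is a random vertex $S^*$ with $\mathbb ES^*=S$, and all its row sums are $0$ or $1$.

Call $u\in J$ a *root* if $S^*(u,V)=1$. A node $u$ is a non-root with probability $A(u,V)$. Let each non-root $u$ choose a parent $v$ with probability $A(u,v)/A(u,V)$. Overall, $u$ has parent $v$ with probability $A(u,v)$. By acyclicity, the parent edges form a forest in which every tree has one root.

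For each outcome, we build a family of paths from the leaves upward. For each non-root $u$, we also define a probability distribution $\beta_u$ on paths from the subtree of $u$ to the parent of $u$. To *join* two distributions on paths ending at $v$ is to take the law of the concatenation, at $v$, of independent samples.

- **A non-root $v$ with $k\ge0$ children.** Its $k+1$ branches are the distributions $\beta_u$ of its children and the one-node path $(v)$. Add the join of each unordered pair of branches with weight $1/(k+1)$. This leaves weight $1/(k+1)$ of each branch unused. Let $\beta_v$ be the average of the branches, extended to the parent of $v$.
- **A root $v$ with $k\ge1$ children.** Add the join of each unordered pair of the children's $\beta_u$ with weight $1/k$. What remains is their average $\beta$. Add $\beta$ with weight $1/2$. For each $w$, add $\beta$ extended by the edge $vw$ with weight $S^*(v,w)/2$.
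- **A root $v$ with no children.** Add each edge $vw$ with weight $S^*(v,w)/2$.

All added paths are simple. Indeed, different branches meet only at $v$, and $S^*(v,w)>0$ implies that $w$ is the root of another tree.

Every node is an endpoint of total weight $1$. For a non-root, this holds because its one-node path is used up entirely by the time the root is processed. A root $v$ receives weight $1/2$ from its own step and $\sum_wS^*(w,v)/2=1/2$ from other roots.

Every parent edge has load $1$. Every edge $vw$ between roots has load $S^*(v,w)$. No other edge is used.

Now consider the paths through the edge from $u$ to its parent $v$, and classify them by their endpoint on the side of $v$. Here $v$ has $k\ge1$ children.

- If $v$ is a non-root, this endpoint is $v$, or lies in one of the $k-1$ sibling subtrees, or lies outside the subtree of $v$. Each of these disjoint classes has weight $1/(k+1)$.
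- If $v$ is a root, each sibling subtree has weight $1/k$, and siblings exist only when $k\ge2$. The node $v$ has weight $1/(2k)$, and the other roots together have weight $1/(2k)$.

In both cases, no single endpoint has weight above $1/2$.

Finally, average the family over all outcomes. The endpoint matrix remains stochastic. An edge with $S(u,v)=s$, $A(u,v)=a$ and $A(v,u)=0$ has load $s+a$. Its use as an edge between roots contributes at most $s$ to $G_z$, and its use as a parent edge contributes at most $a/2$. ∎

In this routing, the numbers $G_z$ sum to at most $s+a$, and each is at most $s+a/2$. By convexity, $\sum_zG_z^2\le(s+a/2)^2+(a/2)^2$. Together with $\sum_zF_z^2\le(s+a)^2$, this gives
$$\sum_z(F_z^2+G_z^2)\le2s^2+3sa+\tfrac32a^2\le\tfrac32\big((s+a)^2+s^2\big).$$
So (14) holds with $\kappa=3/2$. Let $H^*$ be the rule whose leave-one-out matrices are these endpoint matrices. It is reciprocal and does not depend on the rates. Theorem 1 and (3) give $\Delta_Q(H^*)\le\chi_Q(\mathrm{FP})$.

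**Part 3.** Take the path on $\{1,2,3\}$ with weight $w$ on the edge $12$ and weight $1$ on the edge $23$. For a given method, let $e_u$ be its error at $u$ when $u$ is the only unknown node.

At a uniform rate $p$, the expected total signed error for fixed features is
$$p^2(1-p)(e_1+e_2+e_3)+p(1-p)^2r,$$
where $r$ does not depend on $p$. Unbiasedness for all $p$ forces $e_1+e_2+e_3=0$. Hence $e_1^2+e_2^2\ge e_3^2/2$. The optimality of FP gives $\mathbb Ee_3^2\ge1/D_3=1$.

Now choose rates with $o_3=\gamma$ and $o_1=o_2=\Lambda\gamma$. The method has
$$\mathrm{Err}\ge\mathbb P(K=V)\,\gamma\,(1+\Lambda/2),$$
whereas
$$\mathrm{Err}(\mathrm{FP})=\mathbb P(K=V)\,\gamma\Big(1+\frac\Lambda w+\frac\Lambda{w+1}\Big)+O_{w,\Lambda}(\gamma^2).$$
Taking $w$ large and then $\gamma$ small proves the lower bound. Balanced rules satisfy the hypothesis by Theorem 1 with $Q=V$. ∎
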